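# ON THE LIMIT OF AN ITERATIVE METHOD FOR POSITIVE INTEGRAL EQUATIONS OF THE FIRST KIND: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the multiplicative (EM) iteration for an integral equation of the first kind whose kernel and right-hand side are positive and continuous. Mülthei and Schorr proved that, for a positive continuous starting function, a continuous $L_1$-limit of the iterates satisfies the Kuhn–Tucker conditions and maximizes the log-likelihood. The first part of this paper proves their theorem by two chains of inequalities, based on Fatou's lemma and on $\ln t\le t-1$. No estimate of the iteration operator is needed, and for this reason the proof extends to kernels with zeros, discontinuities and integrable singularities. The second part is a supplement. For positive continuous data and starting function, it shows that the iterates do converge in $L_1$ whenever a continuous Kuhn–Tucker point exists.

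## 1. INTRODUCTION

A density $f$ that is seen only through a blurring instrument, as in emission tomography or astronomy, has to be recovered from an equation

$$\int_0^1 k(x,y)f(y)\,dy=g(x),\qquad x\in[0,1],\tag{1.1}$$

in which all three functions are non-negative. With measured data there may be no non-negative solution, and one then looks for a density of maximum likelihood.

The standard multiplicative iteration for this task goes back to Richardson [1] and Lucy [2]. Shepp and Vardi [3] obtained it as an EM algorithm for discrete tomography, and Kondor [4] proposed it for (1.1). Mülthei and Schorr [5] introduced the log-likelihood of the continuous problem and showed that the limit of the iteration, if it exists, maximizes this functional. This is their theorem 8, announced at the start of their section 3, and it is the result we reprove. Their proof adapts one in [3]. It first establishes uniform convergence of the correction factors. It then treats separately the neighbourhoods where the iterates grow geometrically and those where they decay, and it ends with a theorem proved by Jensen's inequality.

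A second approach uses the Kullback–Leibler divergence, following Cover [6] and Csiszár and Tusnády [7]. In the discrete case it yields convergence of the iterates, with short proofs by Mülthei and Schorr [8], Iusem [9] and Zhao [10]. For continuous problems, Chae, Martin and Walker [11] deduce from [7] that the likelihood tends to its supremum, under an integrability condition. Further continuous results are due to Resmerita, Engl and Iusem [12] and, for finitely many data, to Pouchol and Verdier [13]. A survey is given in [14].

Section 2 fixes the notation. Section 3 contains the whole proof of the theorem and compares it with these two approaches. Section 4 applies the same proof to more general kernels. Section 5, on which nothing earlier depends, takes up the existence of the limit, which was left open in [5].

## 2. THE ITERATIVE METHOD

Except in section 4, integrals extend over $[0,1]$ and we make the assumptions of [5]:

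(α) $k$ is continuous and positive on $[0,1]^2$,

(β) $g$ is continuous and positive on $[0,1]$.

We write

$$Kh(x):=\int k(x,y)h(y)\,dy,\qquad a(y):=\int k(x,y)\,dx,$$

$$\langle h\rangle:=\int a(y)h(y)\,dy,\qquad \Gamma:=\int g(x)\,dx .$$

Let $\mathcal K$ be the set of non-negative continuous functions other than $0$. Let $\mathcal K^+$ consist of its positive members, and $\mathcal K_\Gamma$ of its members with $\langle h\rangle=\Gamma$. For $f\in\mathcal K$, the functions $Kf$ and

$$T(f)(y):=\frac1{a(y)}\int\frac{g(x)k(x,y)}{Kf(x)}\,dx$$

are continuous and positive. The iteration is

$$f_{n+1}=f_n\,T(f_n),\qquad n\ge0.\tag{2.1}$$

The *maximization problem* MP asks for the maximum over $\mathcal K_\Gamma$ of

$$\Lambda(f):=\int g\,\ln Kf\,dx .$$

Its set of *Kuhn–Tucker points* is

$$\mathcal T:=\{f\in\mathcal K:\ T(f)\le1\text{ on }[0,1],\text{ with equality wherever }f>0\}.$$

Interchanging the integrations gives, for $f\in\mathcal K$ and integrable $h$,

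$$\langle h\,T(f)\rangle=\int g\,\frac{Kh}{Kf}\,dx.\tag{2.2}$$

The case $h=f$ shows that $\langle f_n\rangle=\Gamma$ for all $n\ge1$.

## 3. ON THE LIMIT OF THE ITERATION

**Theorem 1** ([5], theorem 8)**:** *Assume (α) and (β). Let $f_0\in\mathcal K^+$, and suppose that the iterates (2.1) tend in $L_1$ to $f^*\in\mathcal K$. Then $f^*\in\mathcal T$, and $f^*$ solves MP.*

**Proof:** Since $\langle f_n\rangle=\Gamma$ for $n\ge 1$, Fatou's lemma gives $\liminf f_n(y)<\infty$ for almost all $y$. At such a point the positive numbers $f_n(y)$ do not tend to infinity, so their consecutive ratios have lower limit at most $1$. Since $k$ is bounded, $Kf_n\to Kf^*$ pointwise. Fatou's lemma, now in the variable $x$, therefore gives

$$T(f^*)\ \le\ \liminf_{n\to\infty}T(f_n)\ =\ \liminf_{n\to\infty}\frac{f_{n+1}}{f_n}\ \le\ 1\tag{3.1}$$

almost everywhere. As $T(f^*)$ is continuous, $T(f^*)\le1$ everywhere.

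For $h\in\mathcal K_\Gamma$, the inequality $\ln t\le t-1$ and (2.2) now yield

$$\Lambda(h)-\Lambda(f^*)\ \le\ \int g\Big(\frac{Kh}{Kf^*}-1\Big)dx\ =\ \big\langle h\,(T(f^*)-1)\big\rangle\ \le\ 0.\tag{3.2}$$

Because $\langle f^*\rangle=\lim\langle f_n\rangle=\Gamma$, this says that $f^*$ solves MP. For $h=f^*$ both ends of (3.2) are zero, so the continuous non-positive function $f^*(T(f^*)-1)$ vanishes. Hence $f^*\in\mathcal T$. ∎

**Remarks:**

i) The idea that a correction factor above $1$ would make the iterates blow up is taken from [3] and [5]. That the equality condition in $\mathcal T$ follows from the inequality and the constraint is observed in [5], in the remark after theorem 1, although it is not used there to prove theorem 8. Inequality (3.2) is the usual tangent bound for a concave functional.

The simplification comes from (3.1): it suffices to bound $T(f^*)$ from one side, at one point at a time. The lower bound on the denominators, the Lipschitz estimate for $T$, the uniform convergence, both neighbourhood constructions and the entire decay case of [5] are thereby removed. The single line (3.2) then gives both conclusions, and no separate optimality theorem is needed.

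ii) The divergence approach gives information even when no limit is assumed, but it is a longer way to theorem 1. Through [7] and [11], one needs the convergence theorem for alternating minimization, a check of its hypotheses, the continuity of $\Lambda$, and the necessity of the Kuhn–Tucker conditions. The short discrete argument of [10] starts from a Kuhn–Tucker point supplied by compactness, whereas here the existence of such a point in $\mathcal K$ is part of the assertion. The proof above uses neither a divergence nor the monotonicity of $\Lambda(f_n)$.

iii) Convergence entered only through $Kf_n(x)\to Kf^*(x)$ and $\langle f_n\rangle\to\langle f^*\rangle$. It is therefore enough to assume that $\int uf_n\,dy\to\int uf^*\,dy$ for every continuous $u$.

## 4. ON KERNELS WITH ZEROS AND SINGULARITIES

The estimate that we have avoided is false for simple kernels with zeros. Take the model problem of [5], in which $k(x,y)=1$ for $y\le x$, $k(x,y)=0$ otherwise, and $g(x)=x$. For $j\ge2$ choose a continuous $h_j$ with values in $(0,1]$, equal to $j^{-2}$ on $[0,1/j]$ and to $1$ on $[2/j,1]$. Then $h_j\to1$ in $L_1$ and $T(1)=1$, but

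$$T(h_j)(0)\ \ge\ \int_0^{1/j}\frac{x}{j^{-2}x}\,dx\ =\ j .$$

So $T$ is not continuous from $L_1$ to the maximum norm. Fatou's lemma is unaffected by this, and the proof of section 3 covers the following situation.

Let $x$ and $y$ range over two σ-finite measure spaces, and replace (α), (β) by:

(α′) $k\ge0$ is jointly measurable, $0<a(y)<\infty$ for almost all $y$, and $\int k(x,y)\,dy>0$ for almost all $x$,

(β′) $g$ is integrable and positive almost everywhere.

In the integrand defining $T$ we read $0/0$ as $0$, and $c/0$ as $\infty$ for $c>0$.

**Theorem 2:** *Assume (α′) and (β′), and let $f_0>0$ almost everywhere, with $\langle f_0\rangle<\infty$. Then (2.1) is well defined almost everywhere. If $\langle|f_n-f^*|\rangle\to0$, then:*

*i) almost everywhere, $0<Kf^*<\infty$, $T(f^*)\le1$ and $f^*T(f^*)=f^*$;*

*ii) $\langle f^*\rangle=\Gamma$, and $\int g\ln(Kh/Kf^*)\,dx\le0$ for every $h\ge0$ with $\langle h\rangle=\Gamma$.*

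**Proof:** By Tonelli's theorem, $\int Kh\,dx=\langle h\rangle$ for $h\ge0$, and (2.2) holds for $h\ge0$ whenever $0<Kf<\infty$ almost everywhere. By induction, $Kf_n$ and $f_{n+1}$ are positive and finite almost everywhere, and $\langle f_{n+1}\rangle=\Gamma$. Moreover $Kf_n\to Kf^*$ in $L_1$, and $\langle f^*\rangle=\Gamma$.

For fixed $y$, choose a subsequence along which $T(f_n)(y)$ tends to its lower limit. Choose a further subsequence along which $Kf_n\to Kf^*$ almost everywhere. Fatou's lemma gives the first inequality of (3.1), and the rest of (3.1) holds as before.

Since $T(f^*)$ is finite almost everywhere, $k(x,y)=0$ for almost all pairs $(x,y)$ with $Kf^*(x)=0$. By (α′), this forces $Kf^*>0$ almost everywhere. Hence (3.2) holds, with its left side read as $\int g\ln(Kh/Kf^*)\,dx\in[-\infty,0]$. The choice $h=f^*$ gives $f^*T(f^*)=f^*$ almost everywhere. ∎

**Remark:** Theorem 2 includes the model problem and equations in several variables. Taking positive quadrature weights as the measure, it also includes the discrete scheme of [5].

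## 5. ON THE EXISTENCE OF THE LIMIT

We return to (α) and (β). By theorem 1, the iterates can have a limit in $\mathcal K$ only if $\mathcal T$ is non-empty. Keeping the remainder in the inequality $\ln t\le t-1$ gives a result in the opposite direction.

**Theorem 3:** *Assume (α) and (β), and suppose that there is an $f^*\in\mathcal T$, for example a solution of (1.1) in $\mathcal K$. Then, for every $f_0\in\mathcal K^+$, the iterates converge in $L_1$ to an integrable $f_\infty\ge0$ with $Kf_\infty=Kf^*$.*

**Remarks:**

i) We do not claim that $f_\infty$ is continuous. If $f^*$ is the only non-negative integrable solution of (1.1), then $f_n\to f^*$ in $L_1$.

ii) For a solvable equation, the survey [14, section 4.2] records that $Kf_n\to g$ and $f_{n+1}-f_n\to0$ in $L_1$. Strong convergence to a unique solution is stated in passing in [11, section 3], but the argument given there shows only that the divergence from the solution decreases and that $Kf_n\to g$. We know of no earlier proof of theorem 3.

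Since $f^*T(f^*)=f^*$, we have $\langle f^*\rangle=\Gamma$ by (2.2). Rescaling $f_0$ does not change $f_1$, so we may also assume $\langle f_0\rangle=\Gamma$. Put

$$T_n:=T(f_n),\qquad \delta_n:=\Lambda(f^*)-\Lambda(f_n).$$

Then $\delta_n\ge0$, because (3.2) uses only $T(f^*)\le1$. The following lemma is known (see [6], [7], [10], [12]), and we include its proof.

**Lemma 1:** *The sequence $\delta_n$ is non-increasing and summable.*

**Proof:** Jensen's inequality for the probability density $k(x,\cdot)f_n/Kf_n(x)$ gives

$$\ln\frac{Kf_{n+1}}{Kf_n}\ \ge\ \frac{K(f_n\ln T_n)}{Kf_n}.$$

Integrating against $g$, and using (2.2) and $t\ln t\ge t-1$, we get

$$\delta_n-\delta_{n+1}\ \ge\ \langle f_nT_n\ln T_n\rangle\ \ge\ \langle f_{n+1}-f_n\rangle=0 .$$

If $f^*(y)>0$, then $p_y(x):=g(x)k(x,y)/(a(y)Kf^*(x))$ is a probability density, so that

$$\ln T_n(y)=\ln\int p_y\,\frac{Kf^*}{Kf_n}\,dx\ \ge\ \int p_y\ln\frac{Kf^*}{Kf_n}\,dx .$$

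Integration against $af^*$ gives $\delta_n\le\langle f^*\ln T_n\rangle$. Consequently

$$\sum_{n<N}\delta_n\ \le\ \Big\langle f^*\ln\frac{f_N}{f_0}\Big\rangle\ \le\ \Big\langle f^*\,\frac{f_N}{f_0}\Big\rangle\ \le\ \Gamma\max\frac{f^*}{f_0}.\qquad∎$$

**Proof of theorem 3:** Let $R$ be the quotient of the maximum and the minimum of $k(x,y)/a(y)$. For $h,f\in\mathcal K_\Gamma$, the values of $Kh/Kf$ lie in $[1/R,R]$. On this interval, Taylor's formula for the exponential function gives

$$\frac{(\ln t)^2}{2R}\ \le\ t-1-\ln t\ \le\ \frac{R\,(\ln t)^2}{2}.$$

Let $d(h,f)$ be the norm of $\ln Kh-\ln Kf$ in $L_2(g\,dx)$. Substituting $t=Kh/Kf$, integrating against $g$ and using (2.2), we obtain

$$\frac{d(h,f)^2}{2R}\ \le\ \big\langle h\,(T(f)-1)\big\rangle-\Lambda(h)+\Lambda(f)\ \le\ \frac{R\,d(h,f)^2}{2}.\tag{5.1}$$

The left inequality, with $h=f_j$ and $f=f^*$, gives

$$d(f_j,f^*)^2\le2R\,\delta_j.\tag{5.2}$$

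For $m\ge j$ we have $\delta_m\le\delta_j$, so the triangle inequality yields $d(f_m,f_j)^2\le8R\,\delta_j$. The right inequality of (5.1), with $h=f_m$ and $f=f_j$, then gives

$$\langle f_m\ln T_j\rangle\ \le\ \langle f_m(T_j-1)\rangle\ \le\ \delta_j-\delta_m+4R^2\delta_j\ \le\ (1+4R^2)\,\delta_j .$$

Summing over $n\le j<m$, we find

$$\Big\langle f_m\ln\frac{f_m}{f_n}\Big\rangle\ \le\ (1+4R^2)\sum_{j\ge n}\delta_j .$$

Pinsker's inequality states that $(\int|p-q|)^2\le2\int p\ln(p/q)$ for probability densities $p$ and $q$. With $p=af_m/\Gamma$ and $q=af_n/\Gamma$, it gives

$$\langle|f_m-f_n|\rangle^2\ \le\ 2\Gamma(1+4R^2)\sum_{j\ge n}\delta_j,\qquad m>n .$$

The right side tends to zero by lemma 1, and $\min a>0$. Hence $(f_n)$ is a Cauchy sequence in $L_1$, with a limit $f_\infty\ge0$. Finally, $Kf_n\to Kf_\infty$ uniformly, and (5.2) identifies this limit as $Kf^*$. ∎

**Remark:** Deriving the Cauchy property from summable residuals is an idea familiar from the analysis of the Landweber iteration by Hanke, Neubauer and Scherzer [15].
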